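\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newtheorem{deff}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newtheorem{eg}{\bf Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\row}{\mathcal{R}}
\newcommand{\ep}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ws}[1]{\|#1\|_{\mathrm{W}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newenvironment{pf}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{The Price of Intervals in Robustly Complete Abstractions of
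Perturbed Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Intervals in Robustly Complete Abstractions}
\institute{}
\maketitle

\begin{abstract}
We consider stochastic systems in $\R^n$ with additive noise and a point-mass
perturbation of size $\ep_1>0$ in the infinity norm. Following Meng and Liu,
we seek a finite-state model that abstracts such a system and is abstracted by
the same system under an $\mathcal L_1$-perturbation of size $\ep_2$. Their
robust completeness theorem allows any $\ep_2>\ep_1$. We show that if the model
must be an interval-valued Markov chain, the ratio $\ep_2/\ep_1$ has to grow
linearly with the dimension, however many states are used. In the worst case
over dynamics and labellings, and as $\ep_1\to0$, every atomless noise law
requires a ratio of at least $(n+1)/2$, while $(n+2)/2$ suffices for uniform
noise on a cube. For standard Gaussian noise the optimal ratio lies between
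$1+2(n-1)/\pi$ and $1+2n/\pi$, and the lower bound already holds for stable
linear systems whose working space has two labelled regions. For centred noise
of finite variance and ratios below our lower bounds, we construct a
reach-avoid property that holds robustly with probability near one, although
every sufficiently fine interval abstraction returns a lower bound near zero.
Finally, for standard Gaussian noise and in the same limit, the optimal ratio is
$\Theta(1+nK^{-1/n})$ with a union of $K$ interval sets per state, and
$\Theta(1+\sqrt n\,K^{-1/n})$ with a union of $K$ separable convex sets.
\keywords{Verification of stochastic systems \and Interval-valued Markov chain
\and Robust completeness \and $\mathcal L_1$-perturbation \and Wasserstein
distance \and Isoperimetric inequality}
\end{abstract}

\section{Introduction}
Abstraction-based verification replaces a continuous-state system by a
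finite-state model that contains all its behaviours. The model has spurious
behaviours as well. Robust completeness bounds them by requiring that each one
also occur in a more strongly perturbed copy of the system. For deterministic
systems, Liu \cite{liu} proved that an arbitrarily small increase of the
perturbation is enough.

For stochastic systems, a standard finite-state model is the interval-valued
Markov chain (IMC), which bounds each transition probability from above and
below \cite{givan,lab,dutreix}. Intervals are also used to absorb bounded model
uncertainty \cite{badings}. Meng and Liu \cite{ml} brought robust completeness
to this setting and later treated control synthesis \cite{ml2}. Let $\X_1$ carry
point-mass perturbations of intensity $\ep_1$, and let $\X_2$ carry
$\mathcal L_1$-perturbations of intensity $\ep_2$. Theorem~4 of \cite{ml} states
that, whenever $\ep_2>\ep_1$, some finite-state system $\I$ satisfies
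\begin{equation}\label{E:sandwich}
\X_1\preceq\I\preceq\X_2 .
\end{equation}
The system $\I$ is described there as an IMC. The formal statement, however,
allows any collection of transition matrices, and the proof builds each row from
a finite union of total variation balls. We ask how small $\ep_2/\ep_1$ can be
when $\I$ has to be given by intervals.

Intervals are known to be conservative. Mathiesen, Haesaert and Laurenti
\cite{mhl} showed that multiplying marginal intervals creates distributions that
a product model excludes. Gracia and Lahijanian \cite[Theorem~4]{gl} proved that
a particular construction from reachable sets can return trivial bounds on
arbitrarily fine uniform partitions. They also point out that the constructions
with tightest intervals for additive Gaussian noise are asymptotically optimal.
Delimpaltadakis and Gleizer \cite{dg} bounded from below the distortion of an
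abstraction of a deterministic system in terms of its number of states. To our
knowledge, no earlier result bounds the loss in \eqref{E:sandwich} over all sound
choices of intervals and all finite partitions.

Our main result determines this loss up to an additive constant. We consider
additive noise, take the worst case over dynamics and labellings, and let
$\ep_1\to0$. The least achievable ratio $\ep_2/\ep_1$ then obeys the following
bounds (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Noise law on $\R^n$ & Lower bound & Upper bound\\
\hline
any atomless law & $(n+1)/2$ & \\
uniform on $[0,1]^n$ & $(n+1)/2$ & $(n+2)/2$\\
standard Gaussian & $1+2(n-1)/\pi$ & $1+2n/\pi$\\
\hline
\end{tabular}
\end{center}
The cause is that a true perturbation is a single shift of the noise, whereas
intervals let each target cell use a different shift. The $n-1$ coordinates
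transverse to a given axis can then be used to gain mass at one end of that axis
and lose mass at the other. Each of them adds to the drift along the axis.

We complement these bounds in four ways. For standard Gaussian noise and
$n\ge2$, the ratio exceeds one at every $\ep_1>0$
(Proposition~\ref{prop:every}), so \cite[Theorem~4]{ml} does not hold if $\I$ is
required to be an IMC. The asymptotic Gaussian lower bound does not need fine
labellings: it holds for stable linear systems with two labelled regions
(Theorem~\ref{thm:fixed}). For centred noise of finite variance and small
$\ep_1$, the loss can turn a reach-avoid probability near one into a certified
bound near zero on all fine partitions (Theorem~\ref{thm:spec}). Finally, for
standard Gaussian noise and $\ep_1\to0$, we find the order of the ratio for
unions of $K$ interval sets and of $K$ separable convex sets
(Theorem~\ref{thm:union}). The latter class contains the unions of balls used in
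\cite{ml}. We make no claim about the case $\ep_1=0$.

Section~\ref{sec:pre} defines the systems and their abstractions.
Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:upper} shows
that they are nearly attained and treats larger classes of abstractions.
Section~\ref{sec:con} concludes.

\textbf{Notation}: We write $|\cdot|$ for the infinity norm, $|\cdot|_1$ and
$|\cdot|_2$ for the $\ell_1$ and Euclidean norms, and $\B=[-1,1]^n$. Distances,
diameters and Lipschitz constants refer to $|\cdot|$, so a $1$-Lipschitz function
has $|\nabla h|_1\le1$ almost everywhere. The Wasserstein distance
$\ws{\nu-\nu'}$ is the infimum of $\E|Y-Y'|$ over couplings of $\nu$ and $\nu'$,
and $\tv{\cdot}$ is the total variation norm. The standard Gaussian law on $\R^n$
is $\gamma$, and $G$ has law $\gamma$. The scalar normal density and distribution
function are $\varphi$ and $\Phi$. Implied constants may depend on $n$ and on the
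noise, but never on the abstraction.

\section{Preliminaries}\label{sec:pre}
\subsection{Perturbed stochastic systems}
We study the difference equation
\begin{equation}\label{E:sys}
X_{t+1}=f(X_t)+w_t+\ep\xi_t ,
\end{equation}
where $f$ is Lipschitz and the $w_t$ are i.i.d.\ copies of a vector $w$ with law
$\mu$. For Gaussian $\mu$ this is the model of \cite{ml} with a constant
diffusion coefficient. We write $\mu_z$ for the law of $z+w$.

The working space $\W$ is a compact box, and the process is stopped on entering
$\Delta=\R^n\setminus\W$. A labelling $L$ assigns a set of atomic propositions to
each state. It is constant on $\Delta$ and on each box of a finite rectangular
partition of $\W$, and the proposition $\mathbf{in}$ holds exactly on $\W$.

Given $(f,\W,L)$, we define two Markov systems by the transition laws that they
may use at a state $x\in\W$:
\[
\X_1(\ep):\ \{\mu_{f(x)+\ep\xi}:\xi\in\B\},\qquad
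\X_2(\ep):\ \{\nu:\ws{\nu-\mu_{f(x)}}\le\ep\}.
\]
\begin{rem}
As in the proof of \cite[Theorem~4]{ml}, we represent
$\mathcal L_1$-perturbations by Wasserstein balls, so $\xi_t$ may be correlated
with $w_t$ in $\X_2$. Our lower bounds remain true for any smaller class of
perturbations in $\X_2$. Our upper bounds use the whole ball.
\end{rem}

\subsection{Robust abstractions}
A \emph{partition} $Q$ consists of $\Delta$ and finitely many nonempty Borel
cells that partition $\W$, with $L$ constant on each cell. Cells need not be
rectangular or connected. The \emph{mesh} is the largest diameter of a cell
other than $\Delta$. For a measure $\nu$ we put $\nu^Q=(\nu(q))_{q\in Q}$. An
\emph{$\eta$-grid labelling} gives distinct labels to the boxes of a grid of mesh
at most $\eta$. It forces every partition to have mesh at most $\eta$.

\begin{deff}
A finite-state system $\I$ consists of a partition $Q$ and, for each
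$q\ne\Delta$, a set $\row_q$ of probability vectors on $Q$. The state $\Delta$ is
absorbing. An \emph{interval set} is the set of all probability vectors $\theta$
with $\check\theta\le\theta\le\hat\theta$, for given bounds
$\check\theta,\hat\theta$. We call $\I$ an IMC if every $\row_q$ is an interval
set.
\end{deff}
The next definition is \cite[Definition~7]{ml}, written for partitions.
\begin{deff}
We write $\X_1(\ep_1)\preceq\I$ if $\mu^Q_{f(x)+\ep_1\xi}\in\row_q$ for all
$q\ne\Delta$, $x\in q$ and $\xi\in\B$. We write $\I\preceq\X_2(\ep_2)$ if, for
all $q\ne\Delta$, $x\in q$ and $\theta\in\row_q$, some probability measure $\nu$
satisfies $\nu^Q=\theta$ and $\ws{\nu-\mu_{f(x)}}\le\ep_2$.
\end{deff}
\begin{deff}[Completeness threshold]\label{def:rho}
Let $\rho_\mu(\ep)\in[0,\infty]$ be the infimum of those $\ep_2$ for which every
$(f,\W,L)$ admits an IMC $\I$ with $\X_1(\ep)\preceq\I\preceq\X_2(\ep_2)$.
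\end{deff}
Robust completeness of IMCs in the sense of \cite{ml} would mean
$\rho_\mu(\ep)\le\ep$.

\subsection{Test functions and normalization}
For $z\in\W$, let $h_{z,i}(y)$ be the median of the three numbers
$-\dist(y,\Delta)$, $y_i-z_i$ and $\dist(y,\Delta)$. This function is bounded and
$1$-Lipschitz, and it vanishes on $\Delta$. It equals $y_i-z_i$ when
$|y-z|\le\frac12\dist(z,\Delta)$.

\begin{lem}\label{lem:test}
Let $f=0$ and let $\I\preceq\X_2(\ep_2)$ have mesh at most $\eta$. Choose points
$y_q\in q$ and a $1$-Lipschitz function $h$ that vanishes on $\Delta$. Then every
transition vector $\theta$ of $\I$ at a state other than $\Delta$ satisfies
\[
\Big|\sum_q h(y_q)\big(\theta_q-\mu(q)\big)\Big|\le\ep_2+2\eta .
\]
\end{lem}
\begin{pf}
Take $\nu$ with $\nu^Q=\theta$ and $\ws{\nu-\mu}\le\ep_2$. Then
$|\int h\,d(\nu-\mu)|\le\ep_2$. Replacing $h$ by $h(y_q)$ on each cell changes
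each of the two integrals by at most $\eta$.
\end{pf}

\begin{lem}\label{lem:repair}
Let $\theta^0$ belong to an interval set $\row$. Let $\theta'$ obey the bounds of
$\row$ and have total mass $1+\delta$. Then some $\theta\in\row$ lies
coordinatewise between $\theta^0$ and $\theta'$ and satisfies
$|\theta-\theta'|_1=|\delta|$.
\end{lem}
\begin{pf}
If $\delta\ge0$, then $\sum_q(\theta'_q-\theta^0_q)^+\ge\delta$, and we remove
mass $\delta$ from this excess. The case $\delta<0$ is symmetric.
\end{pf}

\section{Lower Bounds for Robustly Complete IMC Abstractions}\label{sec:lower}
We first express the spurious drift of an interval set through a variational
quantity, and then bound this quantity from below. Proofs not given here are in
Appendix~\ref{sec:appa}.

\subsection{Drift contained in an interval set}
Let $\mathcal V$ be the set of smooth, compactly supported fields $v:\R^n\to\B$.
We think of $\ep v(y)$ as the shift used by the target cell at $y$. To first
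order in $\ep$, such a choice changes the total mass by $\ep\int\dv v\,d\mu$ and
the mean of the $i$th coordinate by $\ep\int\dv(y_iv)\,d\mu$.

\begin{deff}
The \emph{drift constants} of $\mu$ are
\[
d_i(\mu)=\sup\Big\{\int\dv(y_iv)\,d\mu:\ v\in\mathcal V,\
\int\dv v\,d\mu=0\Big\}\in[0,\infty]
\]
and $d(\mu)=\max_i d_i(\mu)$.
\end{deff}
Put $\omega(\ep)=\sup_{\xi\in\B}\tv{\mu_{\ep\xi}-\mu}$. We always have
$\omega\le2$, and $\omega(\ep)=O(\ep)$ when $\mu=\gamma$.

\begin{lem}\label{lem:patch}
For each $c<d_i(\mu)$ there are constants $r,C$ with the following property. Let
$\ep,\eta\in(0,1]$, let $z+r\B\subseteq\W$, and let $Q$ have mesh at most $\eta$.
Let $\row$ be an interval set containing $\mu^Q_{z+\ep\xi}$ for all $\xi\in\B$.
Then $\row$ contains vectors $\mu_z^Q+s^+$ and $\mu_z^Q+s^-$, where $s^\pm$
vanishes on the cells that miss $z+r\B$, and
\begin{equation}\label{E:patch}
\pm\sum_q s^\pm_q\,y_{q,i}\ \ge\ c\ep-C\big(\ep^2+\eta\,\omega(\ep)\big)
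\end{equation}
for every choice of points $y_q$ in the closures of the cells.
\end{lem}
\begin{pf}
The entries of $s^\pm$ will sum to zero, so we may translate and assume $z=0$.
Choose $v\in\mathcal V$ with $\int\dv v\,d\mu=0$ and $\int\dv(y_iv)\,d\mu\ge c$.
Choose $r$ and a smooth $\chi:\R^n\to[0,1]$ supported in $r\B$ that equals one on
the support of $v$. For $\xi\in\{-1,1\}^n$ put
\[
\phi_\xi=\chi\prod_{j=1}^n\frac{1+\xi_jv_j}{2}.
\]
Then $\phi_\xi\ge0$, $\sum_\xi\phi_\xi\le1$ and $\sum_\xi\xi\phi_\xi=v$. Pick
$x_q\in q$ and define
\[
s'_q=\sum_\xi\phi_\xi(x_q)\big(\mu_{\ep\xi}(q)-\mu(q)\big).
\]
The number $\mu(q)+s'_q$ is a convex combination of $\mu(q)$ and the numbers
$\mu_{\ep\xi}(q)$, so it obeys the bounds of $\row$. Moreover, $s'$ vanishes on
the cells that miss $r\B$, and $|s'|_1\le2^n\omega(\ep)$.

Let $g(y)=1$ or $g(y)=y_i$. Each function $g\phi_\xi$ is smooth and supported in
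$r\B\subseteq\W$. Its Lipschitz bound and then Taylor's formula give
\begin{align*}
\sum_q g(x_q)s'_q
&=\sum_\xi\int\big[(g\phi_\xi)(y+\ep\xi)-(g\phi_\xi)(y)\big]\mu(dy)
  +O(\eta\,\omega(\ep))\\
&=\ep\int\dv(gv)\,d\mu+O\big(\ep^2+\eta\,\omega(\ep)\big).
\end{align*}
For $g=1$ the main term is zero. Lemma~\ref{lem:repair}, with $\theta^0=\mu^Q$,
therefore yields $\mu^Q+s^+\in\row$ with $|s^+_q|\le|s'_q|$ and
$|s^+-s'|_1=O(\ep^2+\eta\,\omega(\ep))$. All cells involved lie in $(r+1)\B$, so
the case $g=y_i$ gives \eqref{E:patch} for the points $x_q$. Passing to the
points $y_q$ costs at most $\eta|s^+|_1=O(\eta\,\omega(\ep))$. For $s^-$, use
$-v$.
\end{pf}

\subsection{A lower bound for every atomless noise law}
\begin{prop}\label{prop:cal}
If $\mu$ has no atoms, then $\sum_{i=1}^n d_i(\mu)\ge n(n+1)/2$.
\end{prop}
\begin{pf}
We may assume that every $d_i=d_i(\mu)$ is finite.

\noindent Claim 1: There is $m\in\R^n$ such that
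$\int\dv((y_i-m_i)v)\,d\mu\le d_i$ for all $i$ and all $v\in\mathcal V$.

The pairs $(a,b)=(\int\dv v\,d\mu,\int\dv(y_iv)\,d\mu)$ form a symmetric convex
set. The supremum of $b$ for given $a$ is therefore a concave function on a
symmetric interval, with the finite value $d_i$ at $a=0$. Let $m_i$ be a
supergradient at $0$, or let $m_i=0$ if the interval is a point. This proves the
claim. After a translation we assume $m=0$.

\noindent Claim 2: If a smooth field $V$ has compact support in
$\R^n\setminus\{0\}$ and $|V(y)|<|y|_1$ on that support, then
$\int\dv V\,d\mu\le\sum_id_i$.

The function $N(y)=\sum_iy_i\tanh(y_i/\eps)$ is positive away from $0$ and tends
uniformly to $|y|_1$ as $\eps\to0$. For small $\eps$, the fields
$v^i=\tanh(y_i/\eps)V/N$ thus belong to $\mathcal V$. They satisfy
$\sum_iy_iv^i=V$, so we can add the inequalities of Claim~1.

Now consider the Lipschitz field $U$ given by
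\[
U_j(y)=\sgn(y_j)\sum_{i=1}^n\min\{|y_i|,|y_j|\}.
\]
It satisfies $|U(y)|\le|y|_1$. Where the $|y_i|$ are distinct and nonzero,
$\partial_jU_j$ is the number of indices $i$ with $|y_i|\ge|y_j|$. Hence
\[
\dv U=1+2+\dots+n=\frac{n(n+1)}2\quad\text{almost everywhere.}
\]
The mollifications $U^\delta$ have this divergence everywhere and converge
uniformly to $U$.

Choose smooth $\chi_R:\R^n\to[0,1]$ equal to one on $\{1/R\le|y|\le R\}$,
supported in $\{1/(2R)\le|y|\le2R\}$, and with $|\nabla\chi_R(y)|_1\le C/|y|$
uniformly in $R$. For $0<t<1$ and small $\delta$, Claim~2 applies to
$t\chi_RU^\delta$. Letting $\delta\to0$ and then $t\to1$, we obtain
\[
\sum_id_i\ \ge\ \frac{n(n+1)}2\int\chi_R\,d\mu+\int\nabla\chi_R\cdot U\,d\mu .
\]
As $R\to\infty$, the last integrand stays bounded and tends to zero pointwise.
The first integral tends to $1-\mu(\{0\})=1$.
\end{pf}

\begin{rem}
For a smooth, compactly supported density $p$, integration by parts against $U$
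gives $\int|y|_1|\nabla p|_1\,dy\ge n(n+1)/2$. This is an $L^1$ uncertainty
inequality; see \cite{dt,mm} for general inequalities of this type. Bounding a
perimeter by a field of known divergence is the classical calibration method.
Here the inequality says that smoothing the noise cannot help: the intervals
become narrower, but the mass they leave undetermined can be moved further.
\end{rem}

\begin{eg}\label{eg:gauss}
Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and put
$Z=\Sigma^{-1}w$. Integration by parts gives
$\int\dv(gv)\,d\mu=\E[g(w)\,v(w)\cdot Z]$, so every even $v\in\mathcal V$ has
$\int\dv v\,d\mu=0$. Take even fields converging almost everywhere to the field
with components $\sgn(y_i(\Sigma^{-1}y)_j)$. This gives
$d_i(\mu)\ge\E[|w_i|\,|Z|_1]$. We have $\E[w_iZ_i]=1$, the variables $w_i$ and
$Z_j$ are independent for $j\ne i$, and $(\Sigma^{-1})_{jj}\ge1/\Sigma_{jj}$.
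Therefore
\[
d_i(\mu)\ \ge\ 1+\frac2\pi\sum_{j\ne i}\sqrt{\Sigma_{ii}/\Sigma_{jj}} .
\]
Choosing $i$ with the largest variance gives $d(\mu)\ge1+2(n-1)/\pi$. Already for
$n=2$, the constant $d(\mu)$ is unbounded as $\Sigma$ varies.
\end{eg}

\begin{thm}\label{thm:lower}
Every probability measure $\mu$ on $\R^n$ satisfies
\[
\liminf_{\ep\to0}\frac{\rho_\mu(\ep)}{\ep}\ \ge\ d(\mu).
\]
The right-hand side is at least $(n+1)/2$ if $\mu$ has no atoms, and at least
$1+2(n-1)/\pi$ if $\mu$ is a nondegenerate centred Gaussian law.
\end{thm}
\begin{pf}
Let $c<d_i(\mu)$ and take $r$ from Lemma~\ref{lem:patch}. Let $f=0$ and
$\W=2(r+1)\B$, with a $\ep^2$-grid labelling. Suppose that an IMC satisfies
$\X_1(\ep)\preceq\I\preceq\X_2(\ep_2)$. Lemma~\ref{lem:patch} provides a
transition vector $\mu^Q+s^+$. The function $h_{0,i}$ equals $y_i$ on every cell
where $s^+$ is nonzero, so Lemma~\ref{lem:test} gives $\ep_2\ge c\ep-O(\ep^2)$.
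The bounds on $d(\mu)$ follow from Proposition~\ref{prop:cal} and
Example~\ref{eg:gauss}.
\end{pf}

\begin{rem}
Some condition on atoms is needed. For $\mu=\delta_0$, use a fine grid. From a
cell $q$, assign $[0,1]$ to the cells that meet $f(q)+\ep\B$ and $[0,0]$ to the
others. This gives $\rho_\mu(\ep)\le\ep$, in agreement with \cite{liu}.
\end{rem}

For standard Gaussian noise there is also an explicit bound at every intensity.
\begin{prop}\label{prop:every}
Let $n\ge2$ and $\ep>0$. Put $A=(1+\ep\sqrt{2/\pi})^{n-1}$ and
$B=(2\Phi(-\ep))^{n-1}$, and define $t$ by $A\Phi(-t)+B\Phi(t)=1$. Then
\[
\rho_\gamma(\ep)\ \ge\ \ep+(A-B)\varphi(t)\ >\ \ep .
\]
\end{prop}

\subsection{A stable linear system with two labelled regions}
The proof of Theorem~\ref{thm:lower} uses labels to force small cells. With a
coarse labelling, large or irregular cells might be expected to hide the
spurious drift. The following system excludes this.

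\begin{thm}\label{thm:fixed}
Let $\mu=\gamma$ and $0<\lambda<1+2(n-1)/\pi$. Consider
\[
f(x)=\tfrac34(x_2,\dots,x_n,x_1),\qquad \W=M\B ,
\]
with one proposition besides $\mathbf{in}$, which holds on
$\W^+=\{x\in\W:x_1\ge0\}$. There are $M$ and $\ep_0>0$, depending only on $n$ and
$\lambda$, such that for $0<\ep<\ep_0$ no IMC on any partition satisfies
$\X_1(\ep)\preceq\I\preceq\X_2(\lambda\ep)$.
\end{thm}
The labels observed over $n$ steps force the mesh to tend to zero with $\ep$,
although it may remain much larger than $\ep$. We then show that a widest cell,
used as a source, creates more drift than the target cells can hide.

\subsection{Satisfaction probabilities}
The purpose of \eqref{E:sandwich} is that every satisfaction probability of $\I$
should also be one of $\X_2$ \cite[Corollary~3]{ml}. This weaker property fails
at the same ratios, and by almost the largest possible amount.

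\begin{thm}\label{thm:spec}
Let $\mu$ have mean zero and finite second moment, and let $0<\lambda<d(\mu)$.
For every sufficiently small $\ep>0$ and every $\eps>0$, there are a translation
$f$, boxes $\mathbf{goal}\subset\mathbf{safe}\subset\W$ and a state $x_0$ with
the following properties for
$\Psi=\mathbf{safe}\ \mathsf U\ \mathbf{goal}$.
\begin{enumerate}
\item[(i)] Every process of $\X_2(\lambda\ep)$ started at $x_0$ satisfies $\Psi$
with probability at least $1-\eps$.
\item[(ii)] Every IMC $\I$ of mesh at most $\ep^2$ with $\X_1(\ep)\preceq\I$
contains a homogeneous Markov chain that, started in the cell of $x_0$, satisfies
$\Psi$ with probability at most $\eps$.
\end{enumerate}
\end{thm}
\begin{rem}
Since the chain in (ii) is homogeneous, the conclusion holds whether the
intervals are resolved once, at each time, or according to the history. If a
$\ep^2$-grid labelling is added, (ii) applies to every partition.
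\end{rem}

\section{Tightness of the Bounds}\label{sec:upper}
The proofs of Lemma~\ref{lem:cube} and Theorem~\ref{thm:union} are in
Appendix~\ref{sec:appb}.

\subsection{IMC abstractions on fine grids}
For uniform noise we need to know that no $1$-Lipschitz function on the cube has
a larger mean deviation than a coordinate.
\begin{lem}\label{lem:cube}
If $h:[0,1]^n\to\R$ is $1$-Lipschitz in the infinity norm and $m$ is a median of
$h$, then $\int_{[0,1]^n}|h-m|\,dy\le1/4$.
\end{lem}
We do not know a reference for this lemma. Its proof treats the central
quantiles by an inequality of Bollob\'as and Leader \cite{bl}. For the others it
uses an eigenvalue bound for separated sets, in the manner of \cite{haemers},
which passes to products as maximal correlation does \cite{wits}.

\begin{thm}\label{thm:upper}
We have
\[
\limsup_{\ep\to0}\frac{\rho_\mu(\ep)}{\ep}\le
\begin{cases}
(n+2)/2 & \text{if $\mu$ is uniform on $[0,1]^n$},\\
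1+2n/\pi & \text{if $\mu=\gamma$}.
\end{cases}
\]
Rectangular partitions suffice in both cases.
\end{thm}
\begin{pf}
Let $p$ be the density of $\mu$. Let $\check p_\ep(y)$ and $\hat p_\ep(y)$ be the
infimum and supremum of $p(y-u)$ over $|u|\le\ep$. Let $R(\ep)$ be the supremum
of $\ws{\nu-\mu}$ over probability measures $\nu$ with density between
$\check p_\ep$ and $\hat p_\ep$.

\noindent Claim 1: $\rho_\mu(\ep)\le R(\ep+\eps)+\eps$ for every $\eps>0$.

Take a rectangular partition on whose cells in $\W$ the map $f$ varies by at most
$\eps$. For each such cell $q$ choose $z\in f(q)$, and give the transition from
$q$ to $q'$ the interval
\begin{equation}\label{E:intervals}
\Big[\int_{q'}\check p_{\ep+\eps}(y-z)\,dy,\
\int_{q'}\hat p_{\ep+\eps}(y-z)\,dy\Big].
\end{equation}
This IMC abstracts $\X_1(\ep)$. Each $\theta\in\row_q$ equals $\nu^Q$ for a
measure $\nu$ whose density on each cell is a convex combination of the two
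integrands. Thus $\ws{\nu-\mu_z}\le R(\ep+\eps)$. Since $|z-f(x)|\le\eps$ for
$x\in q$, the claim follows.

We take $\eps=\ep^2$, so it remains to bound $R$ to first order. We use
Kantorovich duality. Let $h$ be $1$-Lipschitz with median $m$ under $\mu$, and put
$g=|h-m|$. For $\nu$ as in the definition of $R(\ep)$,
\begin{equation}\label{E:dual}
\int h\,d(\nu-\mu)\le
\int\big[(h-m)^+(\hat p_\ep-p)+(h-m)^-(p-\check p_\ep)\big]dy .
\end{equation}
The errors below are uniform in $h$, because $g$ is $1$-Lipschitz and
$g(y)\le|y|+O(1)$.

\noindent Claim 2: For uniform noise, $R(\ep)\le(n/2+1)\ep+O(\ep^2)$.

Here $\hat p_\ep-p$ and $p-\check p_\ep$ are the indicators of the outer and
inner shells of width $\ep$ around the boundary of $D=[0,1]^n$. The right-hand
side of \eqref{E:dual} is therefore $\ep\int_{\partial D}g\,dS+O(\ep^2)$. By the
divergence theorem and Lemma~\ref{lem:cube},
\[
\int_{\partial D}g\,dS
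=2n\int_Dg\,dy+\sum_j\int_D(2y_j-1)\,\partial_jg\,dy\le\frac n2+1 .
\]

\noindent Claim 3: For $\mu=\gamma$, $R(\ep)\le(1+2n/\pi)\ep+O(\ep^2)$.

For $|u|\le\ep$ we have $|p(y-u)/p(y)-1|\le e^{\ep|y|_1+n\ep^2/2}-1$. So the
right-hand side of \eqref{E:dual} is at most $\ep\,\E[g(G)|G|_1]+O(\ep^2)$. Let
$k$ be the odd function with $k(t)=1-\sqrt{2/\pi}\,\Phi(-t)/\varphi(t)$ for
$t\ge0$. The Mills ratio $\Phi(-t)/\varphi(t)$ decreases from $\sqrt{\pi/2}$, so
$k$ is continuous and $|k|\le1$. Also $(k\varphi)'=-(|t|-\sqrt{2/\pi})\varphi$.
Integration by parts gives
\[
\E[g(G)|G|_1]=n\sqrt{2/\pi}\ \E g(G)+\sum_j\E[k(G_j)\,\partial_jg(G)] .
\]
The last sum is at most one. The function $h$ is also $1$-Lipschitz in the
Euclidean norm, so Gaussian isoperimetry \cite{borell} gives
$\PP(g(G)>t)\le\PP(|G_1|>t)$ for all $t>0$. Hence $\E g(G)\le\sqrt{2/\pi}$, which
proves the claim.
\end{pf}

\subsection{Unions of interval sets and of separable sets}
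\begin{deff}
A \emph{separable set} consists of the probability vectors $\theta$ with
$\sum_qF_q(\theta_q)\le0$, where each $F_q:[0,1]\to(-\infty,\infty]$ is convex
and lower semicontinuous. For $\mu=\gamma$, define $\rho^K_{\mathrm{int}}$ and
$\rho^K_{\mathrm{sep}}$ as in Definition~\ref{def:rho}, but allow each $\row_q$
to be a union of at most $K$ interval sets or separable sets, respectively.
\end{deff}
Separable sets include interval sets and balls in total variation, relative
entropy and $\chi^2$ divergence.

\begin{thm}\label{thm:union}
Let $\mu=\gamma$ and fix $n,K\ge1$. As $\ep\to0$,
\begin{align*}
\max\{1,\,0.3\,nK^{-1/n}\}-o(1)
&\le\rho^K_{\mathrm{int}}(\ep)/\ep\le1+2nK^{-1/n}+o(1),\\
\max\{1,\,0.15\sqrt n\,K^{-1/n}\}-o(1)
&\le\rho^K_{\mathrm{sep}}(\ep)/\ep\le1+2\sqrt n\,K^{-1/n}.
\end{align*}
The last upper bound holds for every $\ep>0$ and uses relative entropy balls.
\end{thm}
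\begin{rem}
For $K=1$, relative entropy reduces the loss from order $n$ to order $\sqrt n$,
and no separable constraint achieves a smaller order. Letting $K\to\infty$
confirms \eqref{E:sandwich} for unrestricted collections of matrices, for
additive standard Gaussian noise and all $\ep_2>\ep_1>0$. The unions in the proof
of \cite[Theorem~4]{ml} are essential: a limiting ratio $\lambda$ requires at
least $(0.15\sqrt n/\lambda)^n$ total variation balls per state.
\end{rem}

\section{Conclusion}\label{sec:con}
For additive atomless noise, IMC abstractions amplify a small point-mass
perturbation by a factor of at least $(n+1)/2$ in the worst case, and no choice
of partition prevents this. As a bound over all such noise laws, it is optimal to
within $1/2$. For standard Gaussian noise we determined the factor to within
$2/\pi$. Robust completeness with a ratio close to one therefore needs a richer
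description of the transition probabilities, and Theorem~\ref{thm:union}
quantifies this for unions of separable sets.

We have not closed the two additive gaps. Our upper bounds also assume that the
noise does not depend on the state. It would be useful to extend them to
state-dependent diffusion, and to find the corresponding factor for the product
models of \cite{mhl}.

\appendix
\section{Proofs of Section~\ref{sec:lower}}\label{sec:appa}
\noindent\textbf{Proof of Proposition~\ref{prop:every}.}
\begin{pf}
Since $B<1<A$, the number $t$ exists. Define $u:\R^n\to\ep\B$ as follows. Put
$u_1=\ep$. For $j\ge2$, let $u_j(y)$ be the point of $[-\ep,\ep]$ nearest to
$y_j$ if $y_1>\ep+t$, and a farthest point otherwise. Let $p$ be the density of
$\gamma$ and put $g(y)=p(y-u(y))$. We have
\[
\int\varphi\big((|s|-\ep)^+\big)\,ds=1+\ep\sqrt{2/\pi},\qquad
\int\varphi(|s|+\ep)\,ds=2\Phi(-\ep).
\]
So the first marginal of $g$ is $A\varphi(y_1-\ep)$ for $y_1>\ep+t$ and
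$B\varphi(y_1-\ep)$ otherwise. Hence $g$ is a probability density, and
$\int y_1g\,dy=\ep+(A-B)\varphi(t)$.

Take $f=0$ and $\W=M\B$ with an $\eta$-grid labelling. Suppose that an IMC
satisfies $\X_1(\ep)\preceq\I\preceq\X_2(\ep_2)$. For points $y_q\in q$, the
vector $\theta'_q=\gamma_{u(y_q)}(q)$ obeys its interval bounds. Furthermore,
\begin{align*}
\sum_q\Big|\theta'_q-\int_qg\,dy\Big|
\le{}&\int_{\W}\sup_{|y'-y|\le\eta}|p(y-u(y'))-g(y)|\,dy\\
&+\int_\Delta\sup_{\xi\in\B}p(y-\ep\xi)\,dy .
\end{align*}
The first term tends to zero with $\eta$, because $u$ is continuous almost
everywhere. The second is $o(1/M)$. Normalize $\theta'$ by
Lemma~\ref{lem:repair}, and apply Lemma~\ref{lem:test} with $h=h_{0,1}$, which
satisfies $|h(y)|\le\min\{M,|y_1|\}$. Letting $\eta\to0$ and then $M\to\infty$
gives $\rho_\gamma(\ep)\ge\int y_1g\,dy$.
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:fixed}.}
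\begin{pf}
Fix $\lambda<c<1+2(n-1)/\pi$. By Example~\ref{eg:gauss}, we can choose $r,C$ in
Lemma~\ref{lem:patch} that work for every $i$. Fix $M\ge8(r+2)$ with
$\PP(|G|>M/8-1)\le1/30$. Suppose that an IMC of mesh $\eta$ satisfies
$\X_1(\ep)\preceq\I\preceq\X_2(\lambda\ep)$. Coordinate indices are taken modulo
$n$.

\noindent Step 1: $\eta\to0$ as $\ep\to0$, uniformly over all such IMCs.

Call a fixed Lipschitz function $u:\R^n\to[0,1]$ \emph{flat} if its oscillation
on every cell in $\W$ is $O(\sqrt\ep)$. The constant $1$ is flat. Let $u$ be flat,
let $A\in\{\W,\W^+\}$, and put $g=\mathbf 1_Au$. We show that the Lipschitz
function $x\mapsto\int g\,d\gamma_{f(x)}$ is flat.

For $x,x'$ in one cell, the two abstraction relations give $\nu$ with
$\nu^Q=\gamma^Q_{f(x')}$ and $\ws{\nu-\gamma_{f(x)}}\le\lambda\ep$. Since $A$ is a
union of cells, $\int g\,d(\nu-\gamma_{f(x')})=O(\sqrt\ep)$. In an optimal
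coupling of $\nu$ and $\gamma_{f(x)}$, the displacement exceeds $\sqrt\ep$ with
probability at most $\lambda\sqrt\ep$. The Gaussian point lies within $\sqrt\ep$
of $\partial A$ with probability $O(\sqrt\ep)$. Outside these two events, $g$
changes by $O(\sqrt\ep)$. Thus $\int g\,d(\nu-\gamma_{f(x)})=O(\sqrt\ep)$ as
well, as required.

By induction, the following probabilities for the unperturbed system are flat for
$1\le k\le n$:
\[
u_k(x)=\PP_x(X_1,\dots,X_k\in\W),\quad
u_k^+(x)=\PP_x(X_1,\dots,X_k\in\W,\ X_k\in\W^+).
\]
Without stopping, the sequences $(X_{t,l-t})_{t\ge0}$, $1\le l\le n$, are
independent scalar chains $Y$ with transition density $\varphi(y'-\frac34y)$,
started at $x_l$. Consequently $u_k^+(x)/u_k(x)=\psi_k(x_{k+1})$, where
\[
\psi_k(a)=\PP\big(Y_k\ge0\ \big|\ Y_0=a,\ |Y_1|,\dots,|Y_k|\le M\big).
\]
The kernel $\varphi(y'-\frac34y)$ has strictly positive ordered $2\times2$
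minors. By the Cauchy--Binet formula \cite{karlin}, so do its iterates on
$[-M,M]$. For $a<a'$, the conditional density of $Y_k$ started from $a'$ therefore
has a strictly increasing ratio to the one started from $a$. So the continuous
function $\psi_k$ is strictly increasing on $[-M,M]$. Each $u_k$ is bounded away
from zero on $\W$, so $\psi_k(x_{k+1})$ oscillates by $O(\sqrt\ep)$ on each cell.
Uniform continuity of the inverses $\psi_k^{-1}$ completes Step~1.

\noindent Step 2: A widest cell gives a contradiction.

We may assume $0<\eta\le1$. Choose $x,x'$ in one cell and an index $i$ with
$x'_{i+1}-x_{i+1}\ge\frac89\eta$. Put $z=f(x)$ and $z'=f(x')$. Then
$z'_i-z_i\ge\frac23\eta$ and $|z'-z|\le\eta$. Since $\dist(z,\Delta)\ge M/4$, the
function $h=h_{z,i}$ equals $y_i-z_i$ on $z+(M/8)\B$. Our choice of $M$ gives
\begin{equation}\label{E:gain}
\int h\,d(\gamma_{z'}-\gamma_z)\ \ge\
\frac{29}{30}\cdot\frac23\eta-\frac1{30}\eta\ \ge\ \frac35\eta .
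\end{equation}
Let $\check h$ and $\hat h$ be the cellwise infimum and supremum of $h$. By
Lemma~\ref{lem:patch}, the chosen cell has transition vectors
$\gamma_{z'}^Q+s^+$ and $\gamma_z^Q+s^-$. The cells that carry $s^\pm$ lie in
$z+(r+2)\B$, where $h$ is affine. The system $\X_2(\lambda\ep)$ must realize the
first vector from $x$ and the second from $x'$. Testing with $h$ gives
\begin{align*}
\lambda\ep&\ge\int\check h\,d\gamma_{z'}-\int h\,d\gamma_z
 +c\ep-O(\ep^2+\eta\ep),\\
\lambda\ep&\ge\int h\,d\gamma_{z'}-\int\hat h\,d\gamma_z
 +c\ep-O(\ep^2+\eta\ep).
\end{align*}
Since $\hat h-\check h\le\eta$ and $\tv{\gamma_{z'}-\gamma_z}=O(\eta)$,
\[
\int(h-\check h)\,d\gamma_{z'}+\int(\hat h-h)\,d\gamma_z\le\eta+O(\eta^2).
\]
Adding the two bounds on $\lambda\ep$ and using \eqref{E:gain}, we obtain
\[
2(c-\lambda)\ep+\eta/5\le O(\ep^2+\eta\ep+\eta^2).
\]
By Step~1, this is impossible for small $\ep$.
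\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:spec}.}
\begin{pf}
Choose $i$ and $\lambda<b<c<d_i(\mu)$, and take $r,C$ from
Lemma~\ref{lem:patch}. Put $\delta=(c-b)\ep/2$. Let $\ep\le1$ be so small that
$b\ep\le1$ and $(3C+1)\ep^2\le\delta$. For $0<a<M$, to be chosen in this order,
set
\begin{gather*}
f(x)=x-b\ep e_i,\qquad x_0=ae_i,\qquad \W=(M+r+1)\B,\\
\mathbf{safe}=M\B,\qquad \mathbf{goal}=\{x\in M\B:x_i\le0\}.
\end{gather*}

We first prove (ii). Choose points $y_q\in q$, using $x_0$ for its own cell. At a
cell $q\subseteq M\B$, put $z=f(y_q)$ and use the vector $\mu_z^Q+s^+$ from
Lemma~\ref{lem:patch}. Use any admissible vectors at the other cells. To a step
from $q\subseteq M\B$ to $q'\ne\Delta$ assign the increment $y_{q',i}-y_{q,i}$.
To a step into $\Delta$, if it has positive probability, assign
$\E[w_i-b\ep\mid z+w\in\Delta]$.

Under $\mu_z^Q$, the increment has mean at least $-b\ep-\ep^2$ and second moment
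at most $\E(|w|+2)^2$. The vector $s^+$ satisfies $|s^+|_1\le2$ and is carried by
cells whose increments have size at most $r+2$. By \eqref{E:patch}, the increment
of our chain has conditional mean at least $\delta$. Its conditional second
moment is at most
\[
B=\E(|w|+2)^2+2(r+2)^2 ,
\]
which does not depend on $a$ or $M$.

Let $N_t$ be the sum of the centred increments, stopped when the chain leaves
$M\B$. It is a martingale with $\E N_t^2\le Bt$. If $\Psi$ holds, then
$N_t\le-a-\delta t$ for some $t$. Put $T=a/\delta$, and apply Doob's maximal
inequality on $[0,T]$ and on each interval $(2^kT,2^{k+1}T]$. This gives
\[
\PP(\Psi)\le\frac{BT}{a^2}+\sum_{k\ge0}\frac{2^{k+1}BT}{4^ka^2}
=\frac{5B}{a\delta}.
\]
We take $a=5B/(\delta\eps)$.

For (i), put $\delta'=(b-\lambda)\ep/2$ and choose $a'\ge0$ with
$\E(a'-b\ep+w_i)^-\le\delta'$. The function $V(x)=(x_i+a')^+$ is $1$-Lipschitz.
If $x\in\W$ and $x_i>0$, every transition law $\nu$ of $\X_2(\lambda\ep)$ at $x$
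satisfies
\[
\int V\,d\nu\le\E(x_i+a'-b\ep+w_i)^++\lambda\ep\le V(x)-\delta' .
\]
Let $\tau$ be the first time at which $X_{t,i}\le0$ or $X_t\notin M\B$. Summing
this drift inequality gives $\E\tau\le(a+a')/\delta'$. Hence
\[
\E|X_\tau-x_0|\le(b\ep+\E|w|+\lambda\ep)(a+a')/\delta' .
\]
This bound does not depend on $M$ or on the process. Up to a null event, $\Psi$
fails only if $|X_\tau|>M$. By Markov's inequality, this has probability at most
$\eps$ once $M$ is large.
\end{pf}

\section{Proofs of Section~\ref{sec:upper}}\label{sec:appb}
\noindent\textbf{Proof of Lemma~\ref{lem:cube}.}
\begin{pf}
Let $\kappa$ be the quantile function of $h$. We have
\[
\int|h-m|\,dy=\int_0^{1/2}\big(\kappa(1-u)-\kappa(u)\big)\,du .
\]
It suffices to show that $a=\kappa(u)$ and $b=\kappa(1-u)$ satisfy $b-a\le1-2u$
for $0<u<1/2$. Assume $a<b$. The sets $A=\{h\le a\}$ and $B=\{h\ge b\}$ have
volumes $\alpha,\beta\ge u$, and their distance is at least $b-a$.

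\noindent Case 1: $u\ge1/4$. We use the following result of \cite{bl}. If a set
contains between a quarter and three quarters of the vertices of the grid graph
$\{0,\dots,k-1\}^n$, then at least $k^{n-1}$ edges join it to its complement.

Let $g$ be $h$ truncated to $[a,b]$. Its gradient vanishes almost everywhere on
$A\cup B$, so $\int|\nabla g|_1\le1-2u$. For $s\in(0,1/k)^n$, the grid
$s+k^{-1}\{0,\dots,k-1\}^n$ has one point in each of the $k^n$ subcubes of side
$1/k$. Let $a+1/k<t<b-1/k$. The grid point of a subcube that meets $A$ has $g<t$,
and that of a subcube that meets $B$ has $g>t$. There are at least $k^n/4$
subcubes of each kind, so at least $k^{n-1}$ edges cross the level $t$.
Integration over $t$ gives
\[
\sum_{\text{edges }xy}|g(x)-g(y)|\ge k^{n-1}(b-a-2/k).
\]
The average of the left-hand side over $s$ is at most $k^{n-1}\int|\nabla g|_1$.
Letting $k\to\infty$ gives $b-a\le1-2u$.

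\noindent Case 2: $u<1/4$. Suppose that $b-a>1-2u$. Choose $0<\ell<2u$ with
$1-\ell<b-a$, and put $E_0=[0,\ell]$ and $E_1=[1-\ell,1]$. Let $\tau$ exchange
$E_0$ and $E_1$ by translation and fix the rest of $[0,1]$. On $L^2[0,1]$, let
$Sg=g\circ\tau$ and let $J$ be the projection onto the constants. The functions
\[
e_-=\frac{\mathbf 1_{E_0}-\mathbf 1_{E_1}}{\sqrt{2\ell}},\qquad
e_+=\frac{\mathbf 1_{E_0\cup E_1}-2\ell}{\sqrt{2\ell(1-2\ell)}}
\]
are orthonormal, have mean zero, and satisfy $Se_\pm=\pm e_\pm$. Hence
\[
S'=S+2e_-\otimes e_--2e_+\otimes e_+
\]
is a self-adjoint isometry that fixes the constants. Put
$\sigma=\ell/(2-\ell)$ and $T=(1-\sigma)J+\sigma S'$. The self-adjoint operator
$T$ fixes the constants and has norm $\sigma$ on their orthogonal complement.
The same is then true of $T^{\otimes n}$ on $L^2([0,1]^n)$.

The kernel of $T$ is a signed measure. It has a part on the graph of $\tau$ and a
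part with a density. On $E_0\times E_1$ and on $E_1\times E_0$, this density
equals
\[
1-\sigma-\frac\sigma\ell-\frac{\sigma(1-2\ell)}\ell=0 .
\]
So the kernel is carried by $\{(s,t):|s-t|\le1-\ell\}$, and that of
$T^{\otimes n}$ is carried by $\{(x,y):|x-y|\le1-\ell\}$. The latter set misses
$A\times B$. It follows that
\[
0=\langle\mathbf 1_A,T^{\otimes n}\mathbf 1_B\rangle
\ge\alpha\beta-\sigma\sqrt{\alpha(1-\alpha)\beta(1-\beta)} .
\]
Thus $\sigma\ge u/(1-u)$, which contradicts $\ell<2u$.
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:union}.}
\begin{pf}
\emph{Upper bounds.} Put $k=\lfloor K^{1/n}\rfloor\ge K^{1/n}/2$. Take $\eps$, the
partition and the points $z$ as in Claim~1 of Theorem~\ref{thm:upper}. Divide
$z+(\ep+\eps)\B$ into $k^n$ cubes $z'+t\B$, where $t=(\ep+\eps)/k$ and
$|z'-z|\le(k-1)t$. We use one set for each cube.

For intervals, use \eqref{E:intervals} with centre $z'$ and radius $t$. This gives
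$\rho^K_{\mathrm{int}}(\ep)\le(k-1)t+R(t)+\eps$. With $\eps=\ep^2$, the
right-hand side is at most $(1+2n/(\pi k))\ep+O(\ep^2)$.

For separable sets, use the ball
\[
\sum_q\theta_q\log\frac{\theta_q}{\gamma_{z'}(q)}\le\frac{nt^2}2 .
\]
The relative entropy of $\gamma_{z'+u}$ with respect to $\gamma_{z'}$ is
$|u|_2^2/2$, and passing to a partition cannot increase it. So the ball contains
$\gamma^Q_{z'+u}$ for $|u|\le t$. Conversely, each $\theta$ in the ball lifts to
$\nu=\sum_q\theta_q\gamma_{z'}(\cdot\mid q)$, which has the same relative
entropy. Talagrand's inequality \cite{tal} bounds the squared Euclidean
$2$-Wasserstein distance from $\gamma_{z'}$ by twice the relative entropy. Hence
$\ws{\nu-\gamma_{z'}}\le\sqrt n\,t$. Letting $\eps\to0$ gives
$\rho^K_{\mathrm{sep}}(\ep)\le(1+\sqrt n/k)\ep$.

\emph{Lower bounds.} Take $f=0$ and $\W=\ep^{-1/2}\B$, with a $\ep^2$-grid
labelling that separates $\{y_1\ge0\}$ from $\{y_1<0\}$. Suppose that
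$\X_1(\ep)\preceq\I\preceq\X_2(\ep_2)$. Choose points $y_q\in q$ and put
\[
H(\theta)=\sum_qh_{0,1}(y_q)\big(\theta_q-\gamma(q)\big).
\]
Fix a source cell in $\W$. By Lemma~\ref{lem:test}, all its transition vectors
satisfy $|H|\le\ep_2+2\ep^2$. Since $H(\gamma^Q_{\ep e_1})=\ep+o(\ep)$, we get
$\ep_2\ge\ep-o(\ep)$.

For a nonempty compact $\Xi\subseteq\B$, let
$b_\Xi(y)=\max_{\xi,\xi'\in\Xi}(\xi-\xi')\cdot y$. We claim that the smallest
interval set containing all $\gamma^Q_{\ep\xi}$, $\xi\in\Xi$, contains vectors
$\theta^\pm$ with
\begin{equation}\label{E:width}
H(\theta^+)-H(\theta^-)\ge\ep\sqrt{2/\pi}\ \E b_\Xi(G)-o(\ep),
\end{equation}
uniformly in $\Xi$ and $Q$.

Let $g^+(y)$ be $\max_\Xi\xi\cdot y$ for $y_1\ge0$ and $\min_\Xi\xi\cdot y$ for
$y_1<0$. Define $g^-$ with the two cases exchanged. Both functions are odd almost
everywhere, so they have Gaussian mean zero. For either sign, choose
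$\xi_q\in\Xi$ with $\xi_q\cdot y_q=g^\pm(y_q)$, and put
$\theta'_q=\gamma_{\ep\xi_q}(q)$. The density $p$ of $\gamma$ satisfies
\[
\int\sup_{\xi\in\B}\big|p(y-\ep\xi)-p(y)(1+\ep\,\xi\cdot y)\big|\,dy=O(\ep^2).
\]
On each cell $q\ne\Delta$ we have $|\xi_q\cdot y-g^\pm(y)|\le2n\ep^2$, and the
contribution of $\Delta$ is exponentially small. So $\theta'$ is within
$O(\ep^2)$ in $\ell_1$ of $((1+\ep g^\pm)\gamma)^Q$, which has mass one. Let
$\theta^\pm$ be the result of Lemma~\ref{lem:repair}. Since
$|h_{0,1}|\le\ep^{-1/2}$, we get $H(\theta^\pm)=\ep\,\E[G_1g^\pm(G)]+o(\ep)$.
Therefore
\[
H(\theta^+)-H(\theta^-)=\ep\,\E[|G_1|\,b_\Xi(G)]+o(\ep).
\]
The function $s\mapsto\E b_\Xi(s,G_2,\dots,G_n)$ is even and convex, so it is
nondecreasing in $|s|$. Chebyshev's association inequality now gives
\eqref{E:width}.

For each of the $K$ sets at the source cell, the $\xi\in\B$ for which it contains
$\gamma^Q_{\ep\xi}$ form a compact set. These compact sets cover $\B$. So one of
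them, $\Xi$, has volume at least $2^n/K$; let $\row$ be the corresponding set of
vectors. Let $r$ be the radius of a Euclidean ball with the same volume as $\Xi$.
The Euclidean unit ball has volume at most $(2\pi e/n)^{n/2}$, so
\[
r\ge2K^{-1/n}\sqrt{n/(2\pi e)}\ge0.48\sqrt n\,K^{-1/n}.
\]
Among convex bodies of given volume, the ball has the least mean width and the
least Euclidean diameter. These are Urysohn's inequality and the isodiametric
inequality \cite{schneider}, and we apply them to the convex hull of $\Xi$.

Suppose that $\row$ is an interval set. It then contains both vectors in
\eqref{E:width}. Urysohn's inequality gives
$\E b_\Xi(G)\ge2r\,\E|G|_2\ge2r\sqrt{2n/\pi}$. Hence
\[
\ep_2/\ep\ge(2/\pi)\,r\sqrt n-o(1)\ge0.3\,nK^{-1/n}-o(1).
\]

Suppose instead that $\row$ is separable. Choose $\xi,\xi'\in\Xi$ with
$|\xi-\xi'|_2\ge2r$. Put $a=\gamma^Q_{\ep\xi}$ and $b=\gamma^Q_{\ep\xi'}$. Their
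midpoint $m$ lies in $\row$. Applying \eqref{E:width} to $\{\xi,\xi'\}$ gives a
probability vector $\theta$, coordinatewise between $a$ and $b$, with
\[
|H(\theta)-H(m)|\ge(2/\pi)\,r\ep-o(\ep).
\]
As $H$ is affine, the probability vector $a+b-\theta$ satisfies the same bound.
Convexity gives
\[
F_q(\theta_q)+F_q(a_q+b_q-\theta_q)\le F_q(a_q)+F_q(b_q)
\]
for every $q$. Summing over $q$ shows that $\theta$ or $a+b-\theta$ belongs to
$\row$. Hence $\ep_2/\ep\ge r/\pi-o(1)\ge0.15\sqrt n\,K^{-1/n}-o(1)$.
\end{pf}
\end{document}
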